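# HOW MANY BANDWIDTHS? POSTERIOR CONTRACTION FOR SUMS OF RANDOMLY RESCALED GAUSSIAN FIELDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the prior obtained by adding $m$ independent squared exponential fields on $[0,1]^d$, each rescaled by its own random matrix. For diagonal matrices we determine the worst-case exponent of the posterior contraction rate over a family of smoothness classes. We do this in density estimation, white noise, and regression and classification with a design density bounded above and below. For mixed smoothness $\alpha$ the rate is $n^{-\alpha/(2\alpha+d_m)}$ up to logarithms. Here $d_m=1+1/m$ if $d=2$, and $d_m$ is of the order $d/(1+\log m)$ until $m$ is exponentially large in $d$.

Two further results hold in the settings other than density estimation. First, no mixture of stationary Gaussian priors with polynomially bounded variance, whose spectral densities are sums of $m$ unimodal functions, has a better exponent in $L_2$. Second, the prior with a Poisson number of terms and full matrices is universal in the following sense. If a fixed mixture of stationary Gaussian priors with bounded variance and radially decreasing spectral densities attains an $L_2$-rate $n^{-\gamma}$, $\gamma<1/2$, at some function, then this prior attains the same rate there, up to logarithms, in the testing distance of the model.

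## 1. Introduction

A function of $d$ variables of Hölder smoothness $\alpha$ can be estimated at the rate $n^{-\alpha/(2\alpha+d)}$, and faster rates require structure. A classical form of structure is dominating mixed smoothness, under which one may differentiate $\alpha$ times in all variables at once. The minimax rate is then the univariate rate $n^{-\alpha/(2\alpha+1)}$ up to logarithms (see, e.g., [10]).

Van der Vaart and van Zanten [17] proved that a squared exponential field with one random bandwidth adapts to every Hölder smoothness. Bhattacharya, Pati and Dunson [2] obtained adaptation to anisotropic smoothness with one bandwidth per coordinate, and Tokdar [14] added random projections. Sums of such fields are common in applications (see, e.g., [6]). Yang and Tokdar [18] showed that a sum with a random number of terms adapts to sparse additive structure. These results treat one kind of structure at a time. We ask how much structure random rescaling can learn altogether, and how this depends on the number $m$ of fields.

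There are three answers. First, a smoothness class corresponds to a set $S$ of logarithmic frequencies, and the exponent of the rate is determined by the best covering of $S$ by $m$ boxes (Theorem 2.1). For mixed smoothness $S$ is a simplex. One field then suffers the full dimension $d$, although all its $d$ bandwidths are learned, and $m\le 6^{d-1}$ fields reduce the dimension to a multiple of $d/(1+\log m)$. For $d\ge2$ no finite $m$ gives the minimax exponent, whereas a random $m$ does.

Second, in regression, classification and white noise with $L_2$-loss, this limitation is not due to the squared exponential kernel or to the hyperprior (Theorem 2.3). It applies to all sums of $m$ stationary kernels with unimodal spectral densities and polynomially bounded variance, such as Matérn kernels with learned smoothness and metric. The hyperprior may depend on $n$ and on the true function.

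Third, in the same settings, a random number of fields with full rescaling matrices competes with a whole class of priors, function by function and without a smoothness assumption (Theorem 2.4). The competitors are the mixtures of stationary fields of bounded variance whose reproducing kernel Hilbert spaces are nested under rescaling. This is the property isolated in Lemma 4.7 of [17].

Lower bounds are known for a given Gaussian prior [3] and for particular hierarchical priors [2, 4]. Giordano, Ray and Schmidt-Hieber [9] obtain bounds for all Gaussian priors on compositional classes. They use the linearity of the posterior mean, which fails once hyperparameters are learned. As in [3], our bound compares prior masses, but in a form that is preserved under arbitrary mixing. Oracle rates within a given parametric family of priors are studied in [11], whereas the family in Theorem 2.4 is infinite dimensional. Decomposing a hyperbolic cross into boxes goes back to Smolyak [13] (see [5]). Measuring a spectral measure by the effective dimension of its covariance operator is familiar from [1].

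Throughout, $d$ and $m$ are fixed as $n\to\infty$, and we do not optimize powers of $\log n$. Section 2 contains the statistical results and Section 3 the results on Gaussian fields behind them. Lemmas and proofs follow in Sections 4 and 5.

### 1.1. Notation

Let $Q=[-1,1]^d$ and $\operatorname{vol}_1(K)=\operatorname{vol}(K+Q)$. For $x\in[0,\infty)^d$ write $|x|=\sum_i x_i$ and $[0,x]=\prod_i[0,x_i]$. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ refer to $[0,1]^d$, and $\|\cdot\|$ is the Euclidean or operator norm. We set $\hat g(\lambda)=\int e^{i(\lambda,t)}g(t)\,dt$. The *spectrum* of a function on $\mathbb R^d$ is the support of its Fourier transform. All Gaussian fields are centered. The constants $c,C$ and those implied by $\lesssim$ do not depend on $n$, or on the choice of a Gaussian law within the class under consideration.

## 2. Main results

Let $W^1,W^2,\dots$ be independent Gaussian fields on $\mathbb R^d$ with covariance $\exp(-\|s-t\|^2)$. Independently, let $A_1,A_2,\dots$ be i.i.d. $d\times d$ matrices with density proportional to
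$$e^{-V(A)},\qquad V(A)=\det(I+A^TA)^{1/2}.$$
The density is relative to Lebesgue measure on the diagonal matrices (the *diagonal version*) or on all matrices (the *full version*). Since $V(aI)\sim a^d$, this is a matrix analogue of the Gamma prior of [17]. The prior $\Pi_m$ is the law of
$$t\mapsto\sum_{j=1}^M W^j(A_jt),\qquad t\in[0,1]^d.\tag{2.1}$$
Here $M=m$ if $m\in\mathbb N$. For $m=\infty$ we let $M-1$ be an independent Poisson(1) variable.

### 2.1. Statistical settings

The parameter is $w\in C[0,1]^d$, its true value is $w_0$, and the data $X^{(n)}$ take one of four forms.

- *Density estimation:* an i.i.d. sample from $e^w/\int e^w$.
- *Regression:* i.i.d. pairs $(X_i,Y_i)$ with $Y_i\mid X_i\sim N(w(X_i),1)$.
- *Classification:* i.i.d. pairs with $P(Y_i=1\mid X_i)=\Psi(w(X_i))$, for $\Psi$ the logistic or normal distribution function.
- *White noise:* $dX_t=w(t)\,dt+n^{-1/2}dB_t$.

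In regression and classification the density of $X_i$ is bounded away from zero and infinity on $[0,1]^d$. Let $\operatorname{dist}(v,w)$ be $\|v-w\|_2$ in white noise, and otherwise the Hellinger distance between the laws of one observation. A posterior *contracts at rate* $\varepsilon_n$ if its mass on $\{\operatorname{dist}(w,w_0)>\varepsilon_n\}$ tends to zero in probability under $w_0$.

Let $\Lambda_n(w)$ be the likelihood ratio of $w$ to $w_0$, and $\mathrm{KL}_n(w)=-E_0\log\Lambda_n(w)$. We use the elementary inequalities (cf. [16])
$$\operatorname{dist}(v,w)\lesssim\|v-w\|_\infty,\qquad \mathrm{KL}_n(w)\lesssim n\|w-w_0\|_\infty^2,\tag{2.2}$$
valid when the uniform norms are at most 1, and
$$\operatorname{dist}^2(w,w_0)\gtrsim\inf_{\beta\in\mathbb R}\int_{[0,1]^d}\big(|w-\beta-w_0|^2\wedge1\big).\tag{2.3}$$
Except in density estimation we also have, for all $w$,
$$\mathrm{KL}_n(w)\lesssim n\|w-w_0\|_2^2.\tag{2.4}$$
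In classification this holds because $\log\Psi$ and $\log(1-\Psi)$ have bounded second derivatives.

### 2.2. The rate with $m$ fields

Let $S\ne\{0\}$ be a nonempty compact subset of $[0,\infty)^d$ such that $[0,y]\subset S$ whenever $y\in S$. For $l\in\mathbb N_0^d$ put
$$\sigma(l)=\inf\{s>0:l\in sS\}\in[0,\infty],\qquad R_l=\prod_i[-2^{l_i},2^{l_i}].$$
Let $\mathcal H(S)$ consist of the restrictions to $[0,1]^d$ of the sums $\sum_l w_l$ in which, for some constant $B$, the function $w_l:\mathbb R^d\to\mathbb R$ has spectrum in $BR_l$ and is bounded by $B2^{-\sigma(l)}$. These series converge uniformly, as $\sigma(l)\gtrsim|l|$. Define
$$\rho_m(S)=\min\Big\{\max_{j\le m}|x^j|:\ S\subset\bigcup_{j\le m}[0,x^j]\Big\},\qquad \rho_\infty(S)=\max_{y\in S}|y|.$$

**Theorem 2.1.** *Let $m\in\mathbb N\cup\{\infty\}$ and $\rho=\rho_m(S)$. The following hold in all four settings.*

- *For every $w_0\in\mathcal H(S)$, the posterior for either version of $\Pi_m$ contracts at rate $n^{-1/(2+\rho)}(\log n)^{2d+2}$.*
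- *There is $w_0\in\mathcal H(S)$ such that, for the diagonal version,*
$$\Pi_m\Big(\operatorname{dist}(w,w_0)\le n^{-1/(2+\rho)}(\log n)^{-(4d+3)/\rho}\ \Big|\ X^{(n)}\Big)\to0\quad\text{in probability.}$$

If $S=\prod_i[0,1/\alpha_i]$, then $\mathcal H(S)$ contains the anisotropic Hölder class and $\rho_m=\sum_i1/\alpha_i$ for all $m$. This gives the exponents of [17] and [2].

If $S$ consists of the points of $[0,1/\alpha]^d$ with at most $k$ nonzero coordinates, then $\mathcal H(S)$ contains the sums of $\alpha$-smooth functions of $k$ variables. In this case $\alpha\rho_m$ is the least $q$ for which there are $m$ subsets of $\{1,\dots,d\}$ of size $q$ such that every set of size $k$ lies in one of them.

The main example is $S=\Delta/\alpha$, for $\Delta=\{y\ge0:|y|\le1\}$. Then $\sigma(l)=\alpha|l|$, and $\mathcal H(S)$ is the Hölder–Zygmund class of mixed smoothness $\alpha$ in its Littlewood–Paley description (cf. [5]). The rate is
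$$n^{-\alpha/(2\alpha+d_m)},\qquad d_m=\rho_m(\Delta),$$
up to logarithms. Clearly $d_1=d$ and $d_\infty=1$. The last value is minimax, because the class contains the $\alpha$-smooth functions of one variable.

**Proposition 2.2.** *If $d=2$, then $d_m=1+1/m$. For every $d\ge2$,*
$$\frac{d}{e(1+\log m)}\le d_m\le\frac{10\,d}{1+\log m}\qquad\text{if } m\le6^{d-1},$$
$$m^{-1/(d-1)}\le d_m-1\le11\,m^{-1/(d-1)}\qquad\text{if } m\ge6^{d-1}.$$

### 2.3. Other kernels and hyperpriors

Call an even, integrable function $f\ge0$ *unimodal* if the sets $\{f>s\}$, $s>0$, are convex. Let $\mathcal G_m(v)$ be the set of laws of continuous stationary Gaussian fields with variance at most $v$ whose spectral density is a sum of $m$ unimodal functions. We also include continuous fields whose covariance is a locally uniform limit of such covariances, which allows for projections.

Each of the $m$ terms may be, for instance, a squared exponential, Matérn or rational quadratic kernel with its own amplitude, shape parameter and linear rescaling. Tensor products of Matérn kernels are not unimodal.

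**Theorem 2.3.** *Consider regression, classification or white noise, and let $m<\infty$. There is $w_0\in\mathcal H(S)$ with the following property. If $a>0$ and, for each $n$, $\Pi_n'$ is any mixture of laws in $\mathcal G_m(n^a)$, then*
$$\Pi_n'\big(\|w-w_0\|_2\le\varepsilon_n\mid X^{(n)}\big)\to0\quad\text{in probability}$$
*for every $\varepsilon_n=o\big((n\log^dn)^{-1/(2+\rho_m(S))}\big)$.*

### 2.4. Universality of a random number of fields

For $c_0,v_0>0$ let $\mathcal R(c_0,v_0)$ be the set of laws of continuous stationary Gaussian fields with variance at most $v_0$ whose spectral measure satisfies
$$\mu(sE)\ge c_0\,\mu(E)\qquad\text{for all Borel sets }E\text{ and }s\in[1/2,1].\tag{2.5}$$
This holds with $c_0=2^{-d}$ if $\mu$ has a density that decreases along rays. It is preserved under sums of kernels and linear maps of the argument. It is also preserved under products of kernels, with the constants $c_0$ multiplying. It therefore covers the isotropic, tensor product, additive, ANOVA and projection pursuit kernels built from the examples in Section 2.3.

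**Theorem 2.4.** *Consider regression, classification or white noise. Let $w_0\in C[0,1]^d$ and $0<\gamma<1/2$. Suppose that, for some constants $c_0,v_0,L$, one of the following holds.*

- *Some mixture $\Pi'$ of laws in $\mathcal R(c_0,v_0)$, not depending on $n$, satisfies $\Pi'(\|w-w_0\|_2>Ln^{-\gamma}\mid X^{(n)})\to0$ in probability.*
- *For every large $n$, some law in $\mathcal R(c_0,v_0)$ gives mass at least $\exp(-Ln^{1-2\gamma})$ to $\{\|w-w_0\|_2\le Ln^{-\gamma}\}$.*

*Then the posterior for the full version of $\Pi_\infty$ contracts at rate $n^{-\gamma}(\log n)^{2d+2}$.*

The competitor may be chosen with knowledge of $w_0$. In white noise all statements of this section refer to the same norm. In regression and classification, Theorem 2.3 and the hypotheses of Theorem 2.4 use $\|w-w_0\|_2$, while our upper bounds use the weaker Hellinger distance.

## 3. Sums of rescaled Gaussian fields

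We say that a function $g$ has *cost at most $D$ with $k$ pieces* if $g=\sum_{j\le k}g_j$, where the real function $g_j\in L_2(\mathbb R^d)$ has spectrum in a compact symmetric convex set $K_j$, and
$$\sum_{j\le k}\operatorname{vol}_1(K_j)\big(1+\|g_j\|_{L_2(\mathbb R^d)}^2\big)\le D.$$

**Theorem 3.1.** *The following hold for all large $n$.*

(i) *Let $g$ have cost at most $D\le n^2$, with $m$ pieces if $m<\infty$. For the diagonal version assume that the $K_j$ are boxes parallel to the axes. Then*
$$\Pi_m(\|w-g\|_\infty\le1/n)\ge\exp(-CD\log^{d+1}n).$$

(ii) *For $1\le x\le n^2$ there is an event $E_x$, with $P(E_x^c)\lesssim e^{-x}$, on which $M\le2x$ and the function (2.1) lies in a nonrandom set whose entropy in the uniform norm at radius $1/n$ is at most $Cx\log^{d+1}n$.*

(iii) *For the diagonal version, on $E_x$ there are positive integers $D_{ji}$, with $\prod_iD_{ji}\lesssim x\log^dn$ for each $j$, such that for all $j\le M$ and $i\le d$ the $j$th term of (2.1) is uniformly within $n^{-4}$ of a continuous function that is a polynomial of degree less than $D_{ji}$ in $t_i$.*

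For a Gaussian law with covariance operator $\Gamma$ on $L_2[0,1]^d$, and $\tau>0$, put
$$H_\Gamma(\tau)=\log\det(I+\tau\Gamma)+\tau\langle w_0,(I+\tau\Gamma)^{-1}w_0\rangle.$$
Diagonalizing $\Gamma$ shows that, for $w$ with this law,
$$Ee^{-\tau\|w-w_0\|_2^2/2}=e^{-H_\Gamma(\tau)/2},\qquad H_\Gamma'(\tau)=\operatorname{tr}\Gamma(I+\tau\Gamma)^{-1}+\|(I+\tau\Gamma)^{-1}w_0\|_2^2.\tag{3.1}$$
In particular $H'_\Gamma$ is nonincreasing.

**Theorem 3.2.** *Let $m<\infty$. There is $w_0\in\mathcal H(S)$ such that, for every $a>0$, all large $\tau$ and all laws in $\mathcal G_m(\tau^a)$,*
$$H_\Gamma'(\tau)\gtrsim(\tau\log^d\tau)^{-2/(2+\rho_m(S))}.$$

**Theorem 3.3.** *Let $n$ be large and $1\le D\le n$. If $H_\Gamma(n)\le D$ for some law in $\mathcal R(c_0,v_0)$, then there is a function $g$ of cost at most $CD\log^dn$ with $\|w_0-g\|_2^2\lesssim D/n$.*

## 4. Auxiliary results

The first two lemmas are needed for the prior mass.

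**Lemma 4.1.** *For every matrix $A$ and $\varepsilon<1/2$,*
$$-\log P(\|W^1(A\,\cdot)\|_\infty\le\varepsilon)\lesssim V(A)\log^{d+1}(1/\varepsilon).$$

*Proof.* For $A=I$ this is Lemma 4.6 of [17]. By the singular value decomposition, $A[0,1]^d$ is covered by $CV(A)$ translates of the unit cube. The Gaussian correlation inequality [12] bounds the probability of an intersection of symmetric convex sets below by the product of their probabilities. Stationarity completes the proof. □

**Lemma 4.2.** *There is a function $\chi:\mathbb R^d\to[0,1]$ with spectrum in $(C\log n)Q$ such that $1-\chi\le n^{-3}$ on $[0,1]^d$ and $\sum_{z\in\mathbb Z^d}\sup_{z+[0,1]^d}\chi^2\lesssim1$.*

*Proof.* Let $\phi$ be the probability density proportional to $(\sin u/u)^{2p}$. Its spectrum is $[-2p,2p]$, and $\phi(u)\lesssim\sqrt p\,(\sin1)^{2p-2}u^{-2}$ for $|u|\ge1$. Take $\chi(t)=\prod_i(1_{[-1,2]}*\phi)(t_i)$, with $p=\lceil C\log n\rceil$ for large $C$. □

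For a finite measure $\nu$ on $\mathbb R^d$ define $T_\nu\psi(t)=\int e^{i(\lambda,t)}\psi(\lambda)\,d\nu(\lambda)$. Viewing $T_\nu$ as a map from $L_2(\nu)$ to the complex space $L_2[0,1]^d$, set $\Gamma_\nu=T_\nu T_\nu^*$. This operator increases with $\nu$, has trace $\nu(\mathbb R^d)$, and is the covariance operator when $\nu$ is a spectral measure.

**Lemma 4.3.** *We have $\|\Gamma_\nu\|\lesssim\sup_\lambda\nu(\lambda+Q)$. Moreover, the integral of $|T_\nu\psi|^2$ over any translate of $[0,1]^d$ is at most $\|\Gamma_\nu\|\int|\psi|^2d\nu$.*

*Proof.* Let $g$ be supported on $[0,1]^d$. The supremum of $|\hat g|^2$ over a unit cube is at most a multiple of the integral of $\sum_{k\in\{0,1\}^d}|D^k\hat g|^2$ over that cube. Summing over a partition into unit cubes and using Plancherel's identity gives $\int|\hat g|^2d\nu\lesssim\sup_\lambda\nu(\lambda+Q)\|g\|_2^2$. This proves the first assertion. The second follows since $\|T_\nu\|^2=\|\Gamma_\nu\|$, and translating $T_\nu\psi$ multiplies $\psi$ by a function of modulus one. □

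**Lemma 4.4.** *If $K$ is bounded, symmetric and convex, then $\operatorname{vol}(K\cap(\lambda+Q))\le12^d\operatorname{vol}(K)/\operatorname{vol}_1(K)$ for every $\lambda$.*

*Proof.* The left side is even and log-concave in $\lambda$, so it is largest at $0$. Take a maximal set $z_1,\dots,z_N\in K$ that is 2-separated in the maximum norm. The cubes $z_i+3Q$ cover $K+Q$, whence $N\ge6^{-d}\operatorname{vol}_1(K)$. The sets $z_i+(K\cap Q)$ lie in $2K$ and have disjoint interiors, whence $N\operatorname{vol}(K\cap Q)\le2^d\operatorname{vol}(K)$. □

The Hellinger distance does not control large errors on small sets. The next lemma therefore provides a function that is hard to approximate even in measure. For $\eta>0$ let $\mathcal V_l$ be the space of sums $P_1+\dots+P_d$ of continuous functions on $[0,1]^d$, where $P_i$ is a polynomial in $t_i$ of degree less than $\lfloor\eta2^{l_i}\rfloor$. If this number is zero, then $P_i=0$.

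**Lemma 4.5.** *There are $\eta\in(0,1)$, $c,l_0>0$ and $w_0\in\mathcal H(S)$ such that, for all $|l|>l_0$ and $P\in\mathcal V_l$,*
$$\operatorname{vol}\{t\in[0,1]^d:|w_0(t)-P(t)|\ge2^{-\sigma(l)-1}\}\ge c.$$

*Proof.* The function $F(u)=(\sin\pi u/\pi u)^2$ has spectrum $[-2\pi,2\pi]$ and satisfies $\sum_{k\in\mathbb Z}F(u-k)=1$. With independent random signs $\xi_{l,k}$, set
$$u_l(t)=\sum_{k:\,0\le k_i<2^{l_i}}\xi_{l,k}\prod_iF(2^{l_i}t_i-k_i),\qquad w_0=\sum_l2^{-\sigma(l)}u_l.$$
Then $|u_l|\le1$ and $w_0\in\mathcal H(S)$. Choose $c_1\in(0,1)$ with $\prod_iF(z_i)\ge3/4$ for $z\in[0,c_1]^d$. For such $z$, the $N=2^{|l|}$ points $t_k=((k_i+z_i)2^{-l_i})_i$ form a product grid on which $\xi_{l,k}u_l(t_k)\ge1/2$.

Fix $l$ with $\sigma(l)<\infty$. Call $z$ *bad* if some $P\in\mathcal V_l$ satisfies $|w_0-P|<2^{-\sigma(l)-1}$ at $3N/4$ or more grid points. Condition on the signs of all other levels, and put $w'=w_0-2^{-\sigma(l)}u_l$. At each of those grid points $P-w'$ has the sign $\xi_{l,k}$.

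The restriction of $\mathcal V_l$ to the grid has dimension at most $d\eta N$. The sets $\{k:(P-w')(t_k)>0\}$ therefore form a class of VC dimension at most $d\eta N$. By Sauer's lemma ([15], Section 2.6) there are at most $(e/(d\eta))^{d\eta N}$ such sets, which is at most $e^{N/16}$ for small $\eta$. By Hoeffding's inequality a given sign pattern agrees with $(\xi_{l,k})_k$ in $3N/4$ places with probability at most $e^{-N/8}$. Hence $z$ is bad with probability at most $e^{-N/16}$.

These bounds are summable over $l$. By Fubini's theorem there are signs for which the bad $z$ have measure at most $c_1^d/2$ for all large $|l|$. For every other $z$ and every $P\in\mathcal V_l$, the error is at least $2^{-\sigma(l)-1}$ on a quarter of the grid. Integrating over $z$ gives the assertion with $c=c_1^d/8$. □

The last two lemmas apply to an arbitrary prior $\Pi$. The first is a standard lower bound for the denominator of the posterior (cf. [8]).

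**Lemma 4.6.** *Let $\nu$ be a probability measure with density $q$ relative to $\Pi$, and let $\kappa\in(0,1)$. With probability at least $1-\kappa$,*
$$\log\int\Lambda_n\,d\Pi\ge-\int\log q\,d\nu-\frac1\kappa\Big(1+\int\mathrm{KL}_n\,d\nu\Big).$$

*Proof.* By Jensen's inequality the left side is at least $\int\log(\Lambda_n/q)\,d\nu$. Since $E_0(\log\Lambda_n)^+\le E_0\Lambda_n\le1$, we have $E_0(\log\Lambda_n)^-\le1+\mathrm{KL}_n$. Apply Markov's inequality to $\int(\log\Lambda_n)^-d\nu$. □

**Lemma 4.7.** *Assume (2.4), and put $Z(\tau)=\int e^{-\tau\|w-w_0\|_2^2/2}d\Pi(w)$. There is $C_1\ge1$, depending only on the setting, such that for $\varepsilon>0$, $\kappa\in(0,1/2)$ and $\tau=C_1n/\kappa$, with probability at least $1-2\kappa$,*
$$\Pi(\|w-w_0\|_2\le\varepsilon\mid X^{(n)})\le\frac{e^{1/\kappa}}{\kappa}\,e^{\tau\varepsilon^2}\,\frac{Z(2\tau)}{Z(\tau)}.$$

*Proof.* Choose $C_1$ with $\mathrm{KL}_n(w)\le C_1n\|w-w_0\|_2^2/2$. Lemma 4.6 with $q=e^{-\tau\|w-w_0\|_2^2/2}/Z(\tau)$ bounds the denominator of the posterior below by $Z(\tau)e^{-1/\kappa}$. The numerator has mean at most $\Pi(\|w-w_0\|_2\le\varepsilon)\le e^{\tau\varepsilon^2}Z(2\tau)$. Apply Markov's inequality. □

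## 5. Proofs

### 5.1. Proof of Theorem 3.1

(i) Let $U$ be the Euclidean unit ball. By John's theorem there is a matrix $A_j^0$ with $K_j+Q\subset(A_j^0)^TU$ and $|\det A_j^0|\lesssim\operatorname{vol}_1(K_j)$. It can be taken diagonal if $K_j$ is a box, and its singular values are at least 1. Consequently every $A$ with $\|A-A_j^0\|\le1/2$ satisfies
$$K_j\subset2A^TU,\qquad V(A)\lesssim|\det A|\lesssim\operatorname{vol}_1(K_j).$$
This set of matrices has prior probability at least $\exp(-C\operatorname{vol}_1(K_j))$.

For such $A$, the spectral density of $W^j(A\,\cdot)$ is a multiple of $e^{-\|A^{-T}\lambda\|^2/4}/|\det A|$, which is at least $c/\operatorname{vol}_1(K_j)$ on $K_j$. For a field with spectral density $f$, the square norm of $g_j$ in the reproducing kernel Hilbert space is at most a multiple of $\int|\hat g_j|^2/f$ ([17], Lemma 4.1). Here this is at most $C\operatorname{vol}_1(K_j)\|g_j\|^2_{L_2(\mathbb R^d)}$.

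By the Cameron–Martin formula, shifting a symmetric set by an element of square norm $r$ multiplies its probability by at least $e^{-r/2}$. Apply this and Lemma 4.1 to each of the $k$ terms, with radius $1/(nk)$, and multiply the bounds. For $m=\infty$ use also $P(M=k)\ge e^{-1-k\log k}$. Since $k\le D\le n^2$, the assertion follows.

(ii) The derivative $D^kW^j(z)$ has variance $\prod_i(2k_i)!/k_i!\le4^{|k|}k!$. Hence $W^j$ extends to an entire function, and its maximum modulus on the complex polydisc of radius 4 around a real point has mean at most $\sum_k8^{|k|}/\sqrt{k!}<\infty$. By Gaussian concentration this maximum exceeds $n^2$ with probability at most $e^{-cn^4}$.

Let $E_x$ be the event that $\sum_{j\le M}V(A_j)\le2x$, and that $|W^j|\le n^2$ for all $j\le2x$ on the polydiscs around all $z\in\mathbb Z^d\cap n^3Q$. Since $V(A)\ge1\vee\|A\|$, we have $Ee^{V(A_1)/2}<\infty$, and thus $E\exp(\sum_{j\le M}V(A_j)/2)<\infty$. Therefore $P(E_x^c)\lesssim e^{-x}$. On $E_x$ both $M$ and the norms $\|A_j\|$ are at most $2x$.

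On $E_x$, Cauchy's estimates bound the Taylor coefficients of $W^j$ at these lattice points by $n^24^{-|k|}$, and its Lipschitz constant on $n^3Q$ by $Cn^2$. Round the entries of $A_j$ to multiples of $n^{-6}$. The image of $[0,1]^d$ under the rounded matrix meets at most $CV(A_j)$ unit cubes centered at lattice points. On each of them replace $W^j$ by its Taylor polynomial of degree $\lceil C\log n\rceil$, with coefficients rounded to multiples of $n^{-5}$.

Each term of (2.1) changes by $O(n^{-4})$, and the sum by $O(n^{-2})$. The result is specified by $O(x\log^dn)$ numbers, each with at most $n^C$ possible values. This proves the entropy bound.

(iii) Let $a_{ji}$ be the $i$th diagonal entry of $A_j$, and $r=1/(1+|a_{ji}|)$. As a function of $t_i$, the $j$th term is analytic and bounded by $n^2$ within distance $r$ of $[0,1]$. By Bernstein's theorem, truncating its Chebyshev series after $D$ terms gives an error at most $Cn^2r^{-1}e^{-crD}$. Take $D_{ji}=\lceil C(1+|a_{ji}|)\log n\rceil$, and note that $\prod_i(1+|a_{ji}|)\lesssim V(A_j)\le2x$. □

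### 5.2. Proof of Theorem 3.2

Write $\rho=\rho_m(S)$ and $J=m(d-1)+1$. Define
$$\omega_{l,q}=4\pi\big(2^{l_i}q^{i-1}\big)_{i=1}^d,\qquad w_0(t)=\sum_l2^{-\sigma(l)}\sum_{q=1}^J\cos(\omega_{l,q},t).$$
Then $w_0\in\mathcal H(S)$. Locally uniform convergence of covariances implies convergence of the traces and Hilbert–Schmidt convergence of the operators, and hence convergence of $H'_\Gamma(\tau)$. We may thus assume that the spectral density is $f_1+\dots+f_m$ with $f_j$ unimodal. Put $r=H'_\Gamma(\tau)$.

*The spectrum is small outside $m$ convex sets.* Let $C_s=\{f_j>s\}$ and $\theta(s)=\operatorname{vol}(C_s)/\operatorname{vol}_1(C_s)$, with $\theta(s)=0$ if $C_s$ is null. Convex sets of finite positive volume are bounded, so Lemma 4.4 applies to the other $C_s$.

If $\int_0^\infty\theta\le1/\tau$, set $s_j=\infty$ and $K_j=\{0\}$. Otherwise choose $s_j$ with $\int_0^{s_j}\theta=1/\tau$, and set $K_j=C_{s_j}$. Let $\Gamma_j$ be the covariance operator for the spectral density
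$$f_j\wedge s_j=\int_0^{s_j}1_{C_s}\,ds.$$
Lemmas 4.3 and 4.4 give $\|\Gamma_j\|\lesssim1/\tau$. If $s_j<\infty$, then also
$$\operatorname{tr}\Gamma_j=\int_0^{s_j}\theta(s)\operatorname{vol}_1(C_s)\,ds\ge\operatorname{vol}_1(K_j)/\tau.$$
Since $\Gamma\ge\Gamma_j$, (3.1) yields $r\ge\operatorname{tr}\Gamma_j/(1+\tau\|\Gamma_j\|)$. Thus in both cases
$$\operatorname{vol}_1(K_j)\lesssim1+\tau r.\tag{5.1}$$
The remainder $\Gamma_0=\Gamma-\sum_{j=1}^m\Gamma_j$ has a spectral measure of mass at most $\tau^a$, carried by $\bigcup_jK_j$.

*A frequency far from these sets causes bias.* Let $p=\lceil(a+1)\log\tau\rceil$ and $K_j'=K_j+11pQ$. Let $\zeta$ be the convolution of the uniform density on $[0,1/2]^d$ with $p$ copies of the uniform density on $[0,1/(2p)]^d$. It is supported on $[0,1]^d$ and bounded by $2^d$. Its Fourier transform vanishes on $4\pi\mathbb Z^d\setminus\{0\}$, and has modulus at most $(4/11)^p\le e^{-p}$ outside $11pQ$.

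Suppose that $\omega_{l,q}\notin\bigcup_jK_j'$, and set $g(t)=\zeta(t)\cos(\omega_{l,q},t)$. All frequencies of $w_0$ lie in $4\pi\mathbb Z^d$ and all its coefficients are nonnegative, so $\langle w_0,g\rangle\ge2^{-\sigma(l)-1}$. By symmetry of the $K_j$, we have $|\hat g|\le e^{-p}$ on $\bigcup_jK_j$. With $u=(I+\tau\Gamma)^{-1}w_0$ it follows that
$$\langle w_0,g\rangle=\langle u,g\rangle+\tau\sum_{j=1}^m\langle\Gamma_ju,g\rangle+\tau\langle\Gamma_0u,g\rangle\lesssim\|u\|_2\big(1+\tau^{a+1}e^{-p}\big)\lesssim\sqrt r.$$
Therefore
$$\omega_{l,q}\notin\bigcup_jK_j'\quad\Longrightarrow\quad r\gtrsim2^{-2\sigma(l)}.\tag{5.2}$$

*Such a frequency exists.* Suppose that $\bigcup_jK_j'$ contains $\omega_{l,q}$ for all integer points $l\in sS$ and all $q\le J$. For each such $l$, some $K'_j$ contains $d$ of the $J$ frequencies. Assign $l$ to this $j$. Any $d$ of the vectors $(1,q,\dots,q^{d-1})$ are linearly independent, so by symmetry and convexity $K_j'\supset cR_l$, with $c$ depending only on $d$ and $m$.

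Let $x^j$ be the coordinatewise maximum of the points assigned to $j$, omitting the $j$ to which none is assigned. Then $K'_j$ contains $\pm c2^{x_i^j}e_i$ for each unit coordinate vector $e_i$, so $\operatorname{vol}(K'_j)\gtrsim2^{|x^j|}$. Rounding a point of $sS$ down gives an integer point of $sS$. Hence the boxes $[0,x^j+(1,\dots,1)]$ cover $sS$, and $\max_j|x^j|+d\ge s\rho$. By (5.1),
$$2^{s\rho}\lesssim\max_j\operatorname{vol}(K'_j)\le(11p)^d\max_j\operatorname{vol}_1(K_j)\lesssim p^d(1+\tau r).$$

The supposition therefore fails if $2^{s\rho}=Cp^d(1+\tau r)$ with $C$ large. By (5.2), $r\gtrsim(p^d(1+\tau r))^{-2/\rho}$. For large $\tau$ this forces $\tau r\ge1$, and then $r^{1+2/\rho}\gtrsim(p^d\tau)^{-2/\rho}$. □

### 5.3. Proof of Theorem 3.3

Let $\mu$ be the spectral measure, $u=(I+n\Gamma)^{-1}w_0$ and $\psi=nT_\mu^*u$. Then $w_0=u+T_\mu\psi$ on $[0,1]^d$, and
$$n\|u\|_2^2+\int|\psi|^2d\mu=n\langle w_0,u\rangle\le D.$$

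Partition $\mathbb R^d$ into the cells $I_k=k+[-1/2,1/2)^d$, $k\in\mathbb Z^d$, and put $\mu_k=\mu(I_k)$. Let $\nu\le\mu$ be obtained by scaling $\mu$ on each cell to mass $\mu_k\wedge n^{-1}$. By Lemma 4.3, $n\|\Gamma_\nu\|\lesssim1$. Hence
$$\sum_k(n\mu_k\wedge1)=n\operatorname{tr}\Gamma_\nu\lesssim\log\det(I+n\Gamma_\nu)\le\log\det(I+n\Gamma)\le D.\tag{5.3}$$
Call $k$ *heavy* if $\mu_k>1/n$. By Lemma 4.3 the other cells contribute to $T_\mu\psi$ a function of square norm at most $CD/n$. We shall cover the heavy cells by tubes through the origin of total length $O(D)$.

Put $b=5\sqrt d$. For $R\in\{b,2b,4b,\dots\}$ consider the heavy $k$ with $R<\|k\|\le2R$. Choose among them a maximal subset $\mathcal N_R$ whose directions $k/\|k\|$ are at least $b/R$ apart. Every heavy cell in this shell lies in one of the tubes
$$\{sk/\|k\|:|s|\le2R\}+(2b+1)Q,\qquad k\in\mathcal N_R.$$
Assign it to one such tube.

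For a heavy $k$ in this shell, the segment from $k/2$ to $k$ contains at least $R/(2b)$ points $z$ spaced $b$ apart. By (2.5),
$$\mu(z+Q/2)\ge c_0\mu_k.\tag{5.4}$$
These cubes are disjoint and $\mu$ has mass at most $v_0$, so
$$\mu_k\lesssim1/R.\tag{5.5}$$

Points $z$ belonging to different elements of $\mathcal N_R$ have norm at least $R/2$, and hence are at least $b/2>2\sqrt d$ apart. By (5.4), for each $z$ there is a cell of mass at least $c_02^{-d}/n$ with center within distance $\sqrt d$ of $z$. For given $R$ these cells are distinct. Their centers have norms in $[R/4,3R]$, so a cell occurs for at most four values of $R$. Now (5.3) gives
$$\sum_RR\,\#\mathcal N_R\lesssim D.\tag{5.6}$$

Enumerate the tubes by $j$, and let $r_j$ be the corresponding value of $R$. Treat the heavy cells with $\|k\|\le b$ as one more group, contained in $(b+1)Q$, with $r_j=1$. Let $E_j$ be the union of the cells of group $j$, and set
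$$g_j=\chi\cdot\operatorname{Re}T_\mu(\psi1_{E_j}),$$
with $\chi$ from Lemma 4.2. The spectrum of $g_j$ lies in the sum $K_j$ of the tube (or cube) and $(C\log n)Q$. This is a symmetric convex set with $\operatorname{vol}_1(K_j)\lesssim r_j\log^dn$. Lemmas 4.2 and 4.3 and (5.5) give
$$\|g_j\|^2_{L_2(\mathbb R^d)}\lesssim r_j^{-1}\int_{E_j}|\psi|^2d\mu.$$
By (5.6), the cost of $g=\sum_jg_j$ is at most a multiple of
$$\log^dn\,\Big(\sum_jr_j+\int|\psi|^2d\mu\Big)\lesssim D\log^dn.$$
Finally, on $[0,1]^d$ the factor $\chi$ changes the sum by at most $n^{-3}\sqrt{v_0D}$. Together with the bounds on $u$ and on the cells that are not heavy, this gives $\|w_0-g\|_2^2\lesssim D/n$. □

### 5.4. Proof of Theorem 2.1

We first record the usual testing argument [7]. Suppose that $1\le n\delta_n^2\le n$ and
$$\Pi_m(\mathrm{KL}_n\le n\delta_n^2)\ge e^{-n\delta_n^2},\tag{5.7}$$
and put $x=4n\delta_n^2\log n$. Apply Lemma 4.6 with $\kappa=1/\log n$ and $\nu$ the prior conditioned on the set in (5.7). It shows that $\int\Lambda_n\,d\Pi_m\ge e^{-3x/4}$ with probability tending to one.

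In each setting, a ball of radius $\varepsilon/4$ whose center is at distance at least $\varepsilon$ from $w_0$ can be tested against $w_0$ with errors at most $e^{-cn\varepsilon^2}$ ([8], Chapter 8 and Appendix D). By (2.2) and Theorem 3.1(ii), the maximum of such tests has errors at most $e^{-x}$ against the functions that occur on $E_x$ and have distance more than $C\delta_n(\log n)^{1+d/2}$ from $w_0$. Also $P(E_x^c)\lesssim e^{-x}$. By Fubini's theorem and Markov's inequality, (5.7) therefore implies
$$\Pi_m\Big(E_x\cap\{\operatorname{dist}(w,w_0)\le C\delta_n(\log n)^{1+d/2}\}\ \Big|\ X^{(n)}\Big)\to1\quad\text{in probability.}\tag{5.8}$$

*Upper bound.* Define $s$ by $2^s=n^{1/(2+\rho)}$, and represent the true function as a series $\sum_lw_l$ as in the definition of $\mathcal H(S)$. Since $\#\{l:\sigma(l)\le u\}\lesssim(1+u)^d$, the terms with $l\notin sS$ add up to at most $Cs^d2^{-s}$ in the uniform norm.

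For $m<\infty$ take an optimal covering $S\subset\bigcup_j[0,x^j]$, and assign each $l\in sS$ to a group $j$ with $l\in[0,sx^j]$. For $m=\infty$ let each of the $O(s^d)$ points $l\in sS$ form its own group. Let $g_j$ be $\chi$ times the sum of the $w_l$ in group $j$. Then $\|g_j\|_{L_2(\mathbb R^d)}\lesssim1$, and $g_j$ has spectrum in a box $K_j$ with $\operatorname{vol}_1(K_j)\lesssim2^{s\rho}\log^dn$.

Thus $g=\sum_jg_j$ has cost at most $C2^{s\rho}\log^{2d}n$ and is uniformly within $C2^{-s}\log^dn$ of the true function. By Theorem 3.1(i) and (2.2), condition (5.7) holds with
$$\delta_n=Cn^{-1/(2+\rho)}(\log n)^{(3d+1)/2}.$$
The first assertion follows from (5.8).

*Lower bound.* Take $w_0$, $\eta$ and $l_0$ from Lemma 4.5. By (5.8) we may restrict attention to $E_x$, with $x=Cn^{\rho/(2+\rho)}\log^{3d+2}n$. With $D_{ji}$ from Theorem 3.1(iii), set
$$y_i^j=\log_2(D_{ji}/\eta)+l_0+1.$$
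Now define $s$ by $2^{s\rho}=C'x\log^dn$, with $C'$ so large that $|y^j|<s\rho$ for all $j$. By the definition of $\rho$, also when $m=\infty$, the boxes $[0,y^j]$ do not cover $sS$.

Rounding an uncovered point down gives an integer point $l\in sS$ such that for every $j$ there is an $i$ with $l_i>\log_2(D_{ji}/\eta)+l_0$. Then $|l|>l_0$, the space $\mathcal V_l$ contains the constants, and $w$ is uniformly within $2n^{-2}$ of $\mathcal V_l$. By Lemma 4.5, for every $\beta\in\mathbb R$,
$$|w-\beta-w_0|\ge2^{-s-1}-2n^{-2}$$
on a set of measure at least $c$. Hence, by (2.3), on $E_x$,
$$\operatorname{dist}(w,w_0)\gtrsim2^{-s}\gtrsim n^{-1/(2+\rho)}(\log n)^{-(4d+2)/\rho}.\qquad\square$$

### 5.5. Proof of Theorem 2.3

Take $w_0$ from Theorem 3.2. Fix $\kappa\in(0,1/2)$, and put $\tau=C_1n/\kappa$ and $\delta_n=(n\log^dn)^{-1/(2+\rho_m(S))}$. For large $n$, every law in $\mathcal G_m(n^a)$ satisfies
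$$H_\Gamma(2\tau)-H_\Gamma(\tau)\ge\tau H'_\Gamma(2\tau)\ge2c_\kappa\tau\delta_n^2,$$
where $c_\kappa>0$ does not depend on the law. By (3.1), each such law satisfies $Z(2\tau)\le e^{-c_\kappa\tau\delta_n^2}Z(\tau)$. This inequality is linear in the prior, so it holds for the mixture $\Pi'_n$.

By Lemma 4.7, with probability at least $1-2\kappa$ the posterior mass in question is at most
$$\kappa^{-1}e^{1/\kappa}\exp\big(\tau(\varepsilon_n^2-c_\kappa\delta_n^2)\big).$$
This tends to zero, and $\kappa$ is arbitrary. □

### 5.6. Proof of Theorem 2.4

Assume the first condition. Apply Lemma 4.7 to $\Pi'$ with $\kappa=1/4$ and $\varepsilon=Ln^{-\gamma}$. For large $n$ the event of the lemma meets the event that the posterior mass of the ball exceeds $1/2$. Therefore
$$\log Z(8C_1n)\ge\log Z(4C_1n)-Cn^{1-2\gamma}.$$
Because $\Pi'$ does not depend on $n$, we can add these inequalities over the powers of 2. As $\gamma<1/2$ and $Z$ is positive and nonincreasing, we obtain $\log Z(n)\ge-Cn^{1-2\gamma}$ for all large $n$.

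By (3.1), some law in $\mathcal R(c_0,v_0)$ then has $H_\Gamma(n)\le D:=Cn^{1-2\gamma}$. Under the second condition this follows from (3.1) directly.

Let $g$ be given by Theorem 3.3. By Theorem 3.1(i) and (2.4), the full version of $\Pi_\infty$ satisfies (5.7) with $\delta_n=Cn^{-\gamma}(\log n)^{d+1/2}$. Apply (5.8). □

### 5.7. Proof of Proposition 2.2

*Lower bounds.* The part of the face $\{y\ge0:|y|=1\}$ that lies in $[0,x]$ is contained in $\{x-z:z\ge0,\ |z|=|x|-1\}$. If it is nonempty, its relative volume is therefore at most $(|x|-1)^{d-1}$. Hence $m(d_m-1)^{d-1}\ge1$.

Next consider the points of $\Delta$ with $k$ coordinates equal to $1/k$. A vector $x$ has at most $k|x|$ coordinates of size at least $1/k$, so $[0,x]$ contains at most a fraction $(k|x|/d)^k$ of these points. Hence $d_m\ge d/(km^{1/k})$ for $k\le d$. Taking $k=1+\lfloor\log m\rfloor$ gives $d_m\ge d/(e(1+\log m))$. If this $k$ exceeds $d$, the bound follows from $d_m\ge1$.

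*Upper bounds.* For $y\in\Delta$ and $k\in\mathbb N$, the positive integers $\lceil ky_i\rceil\vee1$ have sum at most $k+d-1$. So $\Delta$ is covered by the boxes $[0,z/k]$ with $z\in\mathbb N^d$ and $|z|=k+d-1$. That is,
$$d_m\le1+\frac{d-1}k\qquad\text{if }m\ge\binom{k+d-2}{d-1}.\tag{5.9}$$
For $d=2$ this gives $d_m\le1+1/m$, which matches the first lower bound.

If $m\ge6^{d-1}$, take $k=\lfloor(d-1)m^{1/(d-1)}/(2e)\rfloor\ge d-1$. The binomial coefficient is at most $(2ek/(d-1))^{d-1}\le m$, and $(d-1)/k\le4e\,m^{-1/(d-1)}$.

If $m\le6^{d-1}$, put $k=d\wedge(1+\lfloor\log_4m\rfloor)$, and divide the coordinates into $k$ groups of size at most $2d/k$. The maxima of $y\in\Delta$ over the groups form a point of the simplex in $\mathbb R^k$. By (5.9) in dimension $k$, that simplex is covered by $\binom{2k-2}{k-1}\le4^{k-1}\le m$ boxes $[0,x]$ with $|x|\le2$. Repeating each coordinate of $x$ over its group gives $d_m\le4d/k$. Since $k\ge(1+\log m)/2.5$, this is at most $10d/(1+\log m)$. □
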